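# On the Optimal Rate of Adam under Non-uniform Smoothness: One Lyapunov Function Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Wang et al. (2024) for stochastic Adam under $(L_0,L_1)$-smoothness and affine noise variance. With $\Delta$ the initial function value gap, the theorem has two forms: (1) the expected average gradient norm is at most $\varepsilon$ after $\mathcal O(\Delta\varepsilon^{-4})$ steps; (2) the expected minimum gradient norm is at most $\varepsilon$ after $\mathcal O(L_0\sigma_0^2\Delta\varepsilon^{-4})$ steps, which is the order of the lower bound in every problem parameter. The two forms were originally obtained by two long, separate arguments. We derive both from one inequality for one Lyapunov function. The proof is self-contained, covers every momentum coefficient $\beta_1\in[0,1)$, and needs no stabilizing constant in the denominator.

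## 1 Introduction

Adam (Kingma & Ba, 2015) is the standard optimizer for large neural networks. Classical complexity theory does not explain this, because SGD is already optimal for uniformly smooth objectives with bounded noise variance (Arjevani et al., 2023).

The picture changes under the $(L_0,L_1)$-smooth condition of Zhang et al. (2020), which lets the curvature grow with the gradient. Wang et al. (2024) showed that SGD with momentum can then fail to converge in expectation however it is tuned, while Adam keeps the optimal rate. The negative half of this separation is a brief counterexample. The positive half, their Theorem 3 and its sharp counterpart Theorem 5, is the main result and occupies most of their appendix.

A proof of it meets three obstacles. First, the denominator of the update is correlated with the momentum in the numerator. Second, the denominator can decay geometrically, so it has no useful lower bound. Third, descent controls only a weighted sum of squared gradients, and the weights must be removed without losing a logarithm. The original analysis uses a different surrogate denominator for each theorem and therefore runs twice. Each run ends with two rounds of divide-and-conquer over the size of the gradient. The second run also needs two lemmas that expand the momentum over its whole history.

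**Our contributions.** We replace both runs by one argument.

- We show that a single Lyapunov function yields both theorems (Proposition 1). The two deductions differ in how one term is bounded.
- We control momentum and correlation together by an exact one-step identity. The momentum is never expanded.
- We replace all four rounds of divide-and-conquer by one drift inequality (Lemma 3).

## 2 Related Works

**Convergence analysis of Adam under non-uniform smoothness.** The closest work is Wang et al. (2024), and we know of no other proof of their two theorems. Li et al. (2023) and Hong & Lin (2024) require almost sure or sub-Gaussian control of the noise. Zhang et al. (2025) obtain an $\mathcal O(\varepsilon^{-4})$ rate for coordinate-wise Adam, with a bound that depends on a positive stabilizing constant. Jin et al. (2026) take $\beta_2=1-1/T$, so that the initialization bounds the denominator from below. Their in-expectation result requires curvature that grows sublinearly in the gradient. Vaswani et al. (2026) treat deterministic Adam. Simple proofs in other settings include Défossez et al. (2022), for bounded gradients, and Peng et al. (2025), who view coordinate-wise Adam as sign descent.

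**Techniques that we borrow.** Predictable surrogate denominators go back to Ward et al. (2020). The logarithmic bound on the sum of normalized squared gradients appears in Défossez et al. (2022). The auxiliary function $\|\nabla f\|^2/\sqrt\nu$, and the Cauchy–Schwarz step that produces it, are due to Wang et al. (2023a). Jin et al. (2026) likewise add such a term to the objective. The shifted iterate $u_t$ and a surrogate with a floor proportional to $\sigma_0$ come from Wang et al. (2023b), who build on Liu et al. (2020). Stopping at the first small gradient is the idea of Wang et al. (2024). A second-moment estimate related to our Lemma 3 appears in Li et al. (2025).

Everything we use is proved below. To our knowledge, the new points are the logarithmic term in the Lyapunov function, the use of identity (3) to merge the errors, and the truncation that gives both parts of Lemma 3 at once.

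## 3 Preliminary

**Notations.** We write $G_t=\nabla f(w_t)$, $f^*=\inf f$ and $\Delta=f(w_1)-f^*>0$. The history before $g_t$ is drawn is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The letter $C$ denotes an absolute constant.

**Problem and Algorithm.** We minimize $f:\mathbb R^d\to\mathbb R$ with the version of Adam analyzed by Wang et al. (2024):
$$
\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)\|g_t\|^2,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=w_t-\eta\frac{m_t}{\sqrt{\nu_t}} .
$$
As in the proof of their Theorem 3, we take $m_0=0$ and $\nu_0=\sigma_0^2$. Remark 3 treats other values of $\nu_0$.

**Assumptions.** We use their two assumptions.

**Assumption 1** ($(L_0,L_1)$-smoothness). The function $f$ is differentiable and bounded below. There are $L_0,L_1>0$ such that $\|x-x'\|\le 1/L_1$ implies
$$\|\nabla f(x)-\nabla f(x')\|\le (L_0+L_1\|\nabla f(x)\|)\,\|x-x'\|.$$

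**Assumption 2** (Affine noise variance). For some $\sigma_0>0$ and $\sigma_1\ge1$,
$$\mathbb E_tg_t=G_t,\qquad \mathbb E_t\|g_t\|^2\le s_t^2:=\sigma_0^2+\sigma_1^2\|G_t\|^2 .$$

We call $\varepsilon$ *polynomially small* if $1/\varepsilon$ exceeds a fixed polynomial in $L_0,L_1,\sigma_0,\sigma_1,\Delta,1-\beta_1$ and their reciprocals. Appendix B gives the thresholds explicitly. They must involve $1/\sigma_0$, since the iteration bounds below vanish as $\sigma_0\to0$.

## 4 Bounding the average gradient norm of Adam

We begin with Theorem 3 of Wang et al. (2024).

**Theorem 1 (Informal).** *Under Assumptions 1 and 2, for every fixed $\beta_1\in[0,1)$ and polynomially small $\varepsilon$, there are $\eta$ and $\beta_2$ such that*
$$
\frac1T\,\mathbb E\sum_{t=1}^T\|\nabla f(w_t)\|\le\varepsilon\qquad\text{for all }\ T\ge\Theta\!\left(\frac{(L_0+L_1\sigma_0)\,\sigma_0^2\sigma_1^2\,\Delta}{\varepsilon^4}\right).
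$$

*Proof.* The precise statement is proved in Appendix B.2. ∎

The argument works with $v_t=\sqrt{\nu_t/(1-\beta_2)}$ and has three steps.

- **The bias is controlled by the jump of the denominator.** A sample can distort the update only by raising $v_t$. Identity (3) makes this exact, momentum included (Lemma 1).
- **A potential pays for the jumps.** The function
$$\psi_t(v)=\frac{s_t^2}{v+\sigma_0}+\sigma_0\ln\Big(1+\frac{\sigma_0}{v}\Big)$$
falls at each jump by enough to cover the squared bias. It rises only through forgetting and through the change of the gradient (Lemma 2).
- **The denominator drifts back to its initial level.** One inequality for $\max\{v_t,v_0\}$ bounds the second-order term and removes the weights (Lemma 3).

**Remark 1 (On the comparison with the original rate).** Wang et al. (2024) state the rate as $(L_0+L_1)\sigma_0^3\sigma_1^2\Delta/\varepsilon^4$. Ours is at most this when $\sigma_0\ge1$, and within a constant factor of it or better whenever $\sigma_0$ is bounded below. Their expression has to be read under such a normalization. Otherwise, with $L_1=L_0$, $\sigma_1=1$ and $\sigma_0$ small, it would beat the lower bound recalled in Section 5. Theorem 1 holds for all $\sigma_0>0$. In both proofs the hidden constant depends on $\beta_1$.

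## 5 Does the same inequality give the optimal rate?

For $L_0$-smooth objectives, noise variance $\sigma_0^2$ and small $\varepsilon$, every first-order method needs $\Omega(L_0\sigma_0^2\Delta/\varepsilon^4)$ queries to find an $\varepsilon$-stationary point in the worst case over all dimensions (Arjevani et al., 2023). Theorem 5 of Wang et al. (2024) attains this order. To prove it, they drop the floor from their surrogate and redo the analysis.

We can keep the floor, because the logarithm in $\psi_t$ already pays for it. In inequality (9), the noise enters the first-order term only as an error of order $(1-\beta_2)\sigma_0^2$, carrying the same weight as $\|G_t\|^2$. Until a small gradient appears, this error is absorbed.

**Theorem 2 (Informal).** *Under Assumptions 1 and 2, for every $\beta_1\in[0,1)$ and polynomially small $\varepsilon$, there are $\eta$ and $\beta_2$ such that*
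$$
\mathbb E\min_{t\le T}\|\nabla f(w_t)\|\le\varepsilon\qquad\text{for all }\ T\ge \frac{C\,L_0\sigma_0^2\Delta}{\varepsilon^4}.
$$

*Proof.* The precise statement is proved in Appendix B.3. ∎

The constant $C$ does not depend on $\beta_1$, $L_1$ or $\sigma_1$. The proof allows $1-\beta_2$ to have any order between $\varepsilon^4$ and $\varepsilon^2$. These endpoints are the order used in the original proof and the order announced in the discussion that follows the original theorem.

**Remark 2 (On the limitations).** The original theorems assert that suitable $\eta$ and $\beta_2$ exist. Our choices are explicit and have the same orders in $\varepsilon$, but their prefactors differ from those in the original appendix. We do not revisit the deterministic results, the counterexamples or the parameter-agnostic schedule of Wang et al. (2024).

## 6 Conclusion

Both stochastic guarantees for Adam under non-uniform smoothness follow from one Lyapunov inequality. Summing it over all steps gives the bound on the average gradient norm. Summing it until the first small gradient gives the optimal rate.

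## Impact Statement

This work simplifies a mathematical proof, and we foresee no societal consequences specific to it.

## References

- Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.
- Défossez, A., Bottou, L., Bach, F., and Usunier, N. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- Hong, Y. and Lin, J. On convergence of Adam for stochastic optimization under relaxed assumptions. arXiv:2402.03982, 2024.
- Jin, R., Cheng, D., Chen, L., Luo, J., Zhou, H., and Zhang, Y. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.
- Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Li, H., Rakhlin, A., and Jadbabaie, A. Convergence of Adam under relaxed assumptions. arXiv:2304.13972, 2023.
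- Li, H., Dong, Y., and Lin, Z. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025.
- Liu, Y., Gao, Y., and Yin, W. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.
- Peng, H., Qin, S., Yu, Y., Jiang, F., Wang, H., and Lin, Z. Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966, 2025.
- Vaswani, S., Sun, Y., and Babanezhad, R. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.
- Wang, B., Zhang, H., Ma, Z.-M., and Chen, W. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023a.
- Wang, B., Fu, J., Zhang, H., Zheng, N., and Chen, W. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. *NeurIPS*, 2023b.
- Wang, B., Zhang, H., Meng, Q., Sun, R., Ma, Z.-M., and Chen, W. On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. arXiv:2403.15146, 2024.
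- Ward, R., Wu, X., and Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.
- Zhang, J., He, T., Sra, S., and Jadbabaie, A. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.
- Zhang, Q., Zhou, Y., and Zou, S. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. *TMLR*, 2025.

## Appendix A. Auxiliary Lemmas

**Hyperparameters.** Put
$$
\theta=1-\beta_2,\qquad \rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad \alpha=\frac{1-\beta_1}{1-\rho}\cdot\frac{\eta}{\sqrt\theta},\qquad K=\frac2{1-\beta_1},\qquad Q=K^3\sigma_1^2 .
$$
Choosing $(\eta,\beta_2)$ is the same as choosing $(\alpha,\theta)$. With $c=10^{-4}$, we assume throughout that
$$
K\sigma_1^2\sqrt\theta\le c,\qquad \alpha Q\,(L_1+L_0/\sigma_0)\le c. \tag{1}
$$
In particular $\beta_2\ge\beta_1$, so $\rho\le\sqrt{\beta_1}$ and $1/(1-\rho)\le K$.

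**The denominator.** Let $v_t=\sqrt{\nu_t/\theta}$, so that $v_0=\sigma_0/\sqrt\theta$. At step $t$ it first decays to $p_t$ and then jumps by $j_t$:
$$
p_t=\sqrt{\beta_2}\,v_{t-1},\qquad v_t^2=p_t^2+\|g_t\|^2,\qquad j_t=v_t-p_t .
$$
Our surrogate for $v_t$ is $b_t=p_t+\sigma_0$, which is $\mathcal F_t$-measurable. Set $r_t=\|g_t\|^2/v_t^2$ and $\delta_t=j_t/v_t$. Since $r_t=\delta_t(2-\delta_t)$,
$$
0\le\delta_t\le r_t\le\min\{1,2\delta_t\}. \tag{2}
$$

**The momentum.** Let $y_t=m_t/((1-\beta_1)v_t)$. The algorithm becomes
$$v_ty_t=g_t+\rho p_ty_{t-1},\qquad w_{t+1}=w_t-\alpha(1-\rho)y_t .$$
Hence $\|y_t\|\le\sqrt{r_t}+\rho\|y_{t-1}\|$, and by induction $\|y_t\|\le 1/(1-\rho)\le K$. The shifted iterate $u_t=w_t-\alpha\rho y_{t-1}$ satisfies $u_1=w_1$ and $u_{t+1}=u_t-\alpha z_t$, where $z_t=y_t-\rho y_{t-1}$. The recursion for $y_t$ can be rearranged in two ways:
$$
p_tz_t=g_t-j_ty_t,\qquad v_tz_t=g_t-\rho j_ty_{t-1}. \tag{3}
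$$
The second form and (2) give
$$
\|z_t\|\le\sqrt{r_t}+\rho\delta_t\|y_{t-1}\|\le K\sqrt{r_t}. \tag{4}
$$

**Smoothness.** Integrating Assumption 1 along a segment gives, for $\|x'-x\|\le1/L_1$,
$$
f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12(L_0+L_1\|\nabla f(x)\|)\|x'-x\|^2. \tag{5}
$$
Let $\ell_t=L_0+L_1\|G_t\|$ and $w_0=w_1$. Both $u_t$ and $w_{t-1}$ lie within $\alpha\|y_{t-1}\|\le\alpha K\le1/L_1$ of $w_t$. Therefore
$$
\max\big\{\|\nabla f(u_t)-G_t\|,\ \|G_{t-1}-G_t\|\big\}\le e_t:=\alpha\ell_t\|y_{t-1}\|. \tag{6}
$$

The steps are bounded and $v_t\ge\beta_2^{t/2}v_0$. So on a finite horizon $f(u_t)$, $G_t$ and $1/v_t$ are bounded, and every expectation below is finite.

The first lemma is the descent step. It isolates the bias in one quantity $D_t$.

**Lemma 1.** *With $D_t=K\,\mathbb E_t[\sigma_0\sqrt{r_t}+j_t]$,*
$$
\frac{\mathbb E_tf(u_{t+1})-f(u_t)}{\alpha}\le\alpha L_0\,\mathbb E_tr_t+\frac{-\frac12\|G_t\|^2+4D_t^2+4e_t^2}{b_t}.
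$$

*Proof.* We have $\alpha\|z_t\|\le1/L_1$ by (4), and $L_0+L_1\|\nabla f(u_t)\|\le\ell_t+L_1e_t\le2\ell_t$ by (6). So (5) bounds the left side by
$$-\langle\nabla f(u_t),\mathbb E_tz_t\rangle+\alpha\ell_t\,\mathbb E_t\|z_t\|^2 .$$

*First-order term.* By (3), $b_tz_t=g_t+\sigma_0z_t-j_ty_t$. With (4) this gives $\|b_t\mathbb E_tz_t-G_t\|\le D_t$. Combining this with (6),
$$
-b_t\langle\nabla f(u_t),\mathbb E_tz_t\rangle\le-\|G_t\|^2+\|G_t\|(D_t+e_t)+D_te_t .
$$

*Second-order term.* Squaring the first inequality in (4) and using $K\ge2$ gives $\|z_t\|^2\le r_t+2K\delta_t\|y_{t-1}\|$. Since $\alpha L_1r_t\le K\delta_t$,
$$
\alpha\ell_t\|z_t\|^2\le\alpha L_0r_t+K\delta_t(\|G_t\|+2e_t).
$$
Moreover $b_t\delta_t\le j_t+\sigma_0\sqrt{r_t}$, so $K\,\mathbb E_t\delta_t\le D_t/b_t$.

After the two bounds are added, the coefficient of $1/b_t$ is
$$
-\|G_t\|^2+\|G_t\|(2D_t+e_t)+3D_te_t\le-\tfrac12\|G_t\|^2+2D_t^2+\tfrac12e_t^2+5D_te_t .
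$$
The claim follows from $5D_te_t\le2D_t^2+\frac{25}8e_t^2$. ∎

The second lemma shows that the squared bias telescopes, up to a small error.

**Lemma 2.** *With $\psi_t(v)=\dfrac{s_t^2}{v+\sigma_0}+\sigma_0\ln\Big(1+\dfrac{\sigma_0}v\Big)$,*
$$
\frac{D_t^2}{4K^2b_t}\le\psi_{t-1}(v_{t-1})-\mathbb E_t\psi_t(v_t)+\frac{2\theta s_t^2+2\sigma_1^2\|G_t\|e_t}{b_t}.
$$

*Proof.* *The jump lowers $\psi$.* We have $j_tv_t\le\|g_t\|^2$ and $j_t\le\|g_t\|$, so $\mathbb E_t[j_t(v_t+\sigma_0)]\le2s_t^2$. By Cauchy–Schwarz,
$$
\frac{(\mathbb E_tj_t)^2}{b_t}\le\frac{2s_t^2}{b_t}\,\mathbb E_t\frac{j_t}{v_t+\sigma_0}=2\,\mathbb E_t\Big[\frac{s_t^2}{p_t+\sigma_0}-\frac{s_t^2}{v_t+\sigma_0}\Big].
$$
By (2) and $1-x\le\ln(1/x)$,
$$
\frac{\sigma_0^2r_t}{b_t}\le\frac{2\sigma_0^2j_t}{b_tv_t}=2\sigma_0\Big(1-\frac{1+\sigma_0/v_t}{1+\sigma_0/p_t}\Big)\le2\sigma_0\ln\frac{1+\sigma_0/p_t}{1+\sigma_0/v_t}.
$$
Since $D_t^2\le2K^2[(\mathbb E_tj_t)^2+\sigma_0^2\mathbb E_tr_t]$, these two bounds give
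$$\frac{D_t^2}{4K^2b_t}\le\psi_t(p_t)-\mathbb E_t\psi_t(v_t).$$

*Decay and motion raise it only slightly.* The function $\psi_t$ is convex and decreasing. Also $0\le v_{t-1}-p_t\le\theta p_t$, because $\theta\le\frac12$. Hence
$$
\psi_t(p_t)-\psi_t(v_{t-1})\le\theta p_t|\psi_t'(p_t)|=\theta\Big(\frac{s_t^2p_t}{b_t^2}+\frac{\sigma_0^2}{b_t}\Big)\le\frac{2\theta s_t^2}{b_t}.
$$
Finally, $\|G_t\|^2-\|G_{t-1}\|^2\le2\langle G_t,G_t-G_{t-1}\rangle\le2\|G_t\|e_t$ by (6). As $v_{t-1}+\sigma_0\ge b_t$,
$$\psi_t(v_{t-1})-\psi_{t-1}(v_{t-1})\le\frac{2\sigma_1^2\|G_t\|e_t}{b_t}.$$
Adding the last three displays proves the lemma. ∎

From now on, $\tau\in\{0,\dots,T\}$ is a random index with $\{t\le\tau\}\in\mathcal F_t$ for every $t$. By the tower property, $\mathbb E_t$ can be dropped inside $\mathbb E\sum_{t\le\tau}$. Define
$$
A=\mathbb E\sum_{t\le\tau}\frac{\|G_t\|^2}{b_t}.
$$
The third lemma controls the growth of the denominator in terms of $A$.

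**Lemma 3.**

(i) $\mathbb E\sum_{t\le\tau}r_t\le3\theta T+2\sqrt\theta\,\sigma_1^2A/\sigma_0$.

(ii) *If $\varepsilon\le\dfrac{\sigma_0}{\sigma_1}$ and $\dfrac{A}{\sqrt\theta\,T}\le\dfrac{\varepsilon^2}{32\sigma_0}$, then $\mathbb E\sum_{t\le\tau}\|G_t\|\le\varepsilon T/2$.*

*Proof.* Let $V_t=\max\{v_t,v_0\}$. Since $\theta v_0^2=\sigma_0^2$, both $v_t^2$ and $v_0^2$ are at most $\beta_2V_{t-1}^2+\sigma_0^2+\|g_t\|^2$. Thus
$$
2V_{t-1}(V_t-V_{t-1})\le V_t^2-V_{t-1}^2\le\sigma_0^2+\|g_t\|^2-\theta V_{t-1}^2 .
$$
Divide by $2V_{t-1}$, apply $\mathbb E_t$, and use $V_{t-1}\ge v_0$ and $2V_{t-1}\ge b_t$. Summing over $t\le\tau$ gives
$$
\mathbb E[V_\tau-v_0]+\frac\theta4\,\mathbb E\sum_{t\le\tau}b_t\le\sqrt\theta\,\sigma_0T+\sigma_1^2A. \tag{7}
$$
Both terms on the left are nonnegative, so each is bounded by the right side.

(i) We have $r_t=\theta+\beta_2(1-v_{t-1}^2/v_t^2)\le\theta+2\beta_2\ln(v_t/v_{t-1})$. Therefore
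$$\sum_{t\le\tau}r_t\le\theta T+2\ln\frac{V_\tau}{v_0}\le\theta T+\frac{2(V_\tau-v_0)}{v_0},$$
and (7) gives the claim.

(ii) The hypotheses give $\sigma_1^2A\le\sqrt\theta\sigma_0T$, so $\mathbb E\sum_{t\le\tau}b_t\le8\sigma_0T/\sqrt\theta$ by (7). By Cauchy–Schwarz,
$$\Big(\mathbb E\sum_{t\le\tau}\|G_t\|\Big)^2\le A\cdot\mathbb E\sum_{t\le\tau}b_t\le\frac{\varepsilon^2T^2}4.\qquad∎$$

## Appendix B. Proofs for Sections 4 and 5

### B.1 The common inequality

**Proposition 1.** *Let $\mu=\alpha L_0(1+5000\,Q^2\alpha L_0/\sigma_0)$. Under (1), we have $\mu\le\sigma_0$ and*
$$
\frac A4\le\frac\Delta\alpha+\frac{32K^2s_1^2\sqrt\theta}{\sigma_0}+3\mu\theta T+32K^2\theta\sigma_0^2\;\mathbb E\sum_{t\le\tau}\frac1{b_t}. \tag{8}
$$

*Proof.* By (1), $\mu/\sigma_0\le c+5000c^2\le1$. Consider the nonnegative Lyapunov function
$$
\Phi_t=\frac{f(u_t)-f^*}{\alpha}+16K^2\psi_{t-1}(v_{t-1}).
$$
Lemmas 1 and 2 give
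$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le\alpha L_0\mathbb E_tr_t+\frac{-\frac12\|G_t\|^2+32K^2\theta s_t^2+32K^2\sigma_1^2\|G_t\|e_t+4e_t^2}{b_t}.
$$
By Young's inequality and the definition of $e_t$,
$$
32K^2\sigma_1^2\|G_t\|e_t+4e_t^2\le\tfrac18\|G_t\|^2+2500K^4\sigma_1^4e_t^2,\qquad e_t^2\le2\alpha^2L_0^2\|y_{t-1}\|^2+2\alpha^2L_1^2K^2\|G_t\|^2 .
$$
The resulting coefficient of $\|G_t\|^2/b_t$ is $-\frac38+32K^2\sigma_1^2\theta+5000(\alpha QL_1)^2$, which is at most $-\frac13$ by (1). Using $b_t\ge\sigma_0$ in the term with $y_{t-1}$, we obtain
$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le\frac{32K^2\theta\sigma_0^2-\frac13\|G_t\|^2}{b_t}+\alpha L_0\mathbb E_tr_t+\frac{5000K^4\sigma_1^4\alpha^2L_0^2}{\sigma_0}\|y_{t-1}\|^2. \tag{9}
$$

By convexity, $\|y_t\|\le\sqrt{r_t}+\rho\|y_{t-1}\|$ implies $\|y_t\|^2\le r_t/(1-\rho)+\rho\|y_{t-1}\|^2$. As $y_0=0$, it follows that $\sum_{t\le\tau}\|y_{t-1}\|^2\le K^2\sum_{t\le\tau}r_t$. Summing (9) over $t\le\tau$ therefore yields
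$$
\frac A3\le\Phi_1+\mu\,\mathbb E\sum_{t\le\tau}r_t+32K^2\theta\sigma_0^2\;\mathbb E\sum_{t\le\tau}\frac1{b_t}.
$$
By Lemma 3(i), $\mu\le\sigma_0$ and (1), the middle term is at most $3\mu\theta T+A/12$. Finally, $s_0=s_1$, so $\psi_0(v_0)\le2s_1^2/v_0$ and $\Phi_1\le\Delta/\alpha+32K^2s_1^2\sqrt\theta/\sigma_0$. ∎

### B.2 Proof for Theorem 1

**Theorem 3 (Theorem 1, restated).** *Suppose Assumptions 1 and 2 hold, $\beta_1\in[0,1)$ and $0<\varepsilon\le\sigma_0/\sigma_1$. Choose*
$$
\alpha=\frac{c}{Q(L_1+L_0/\sigma_0)},\qquad\sqrt\theta=\frac{c\,\varepsilon^2}{K^2\sigma_0^2}.
$$
*Then $\frac1T\mathbb E\sum_{t\le T}\|G_t\|\le\varepsilon$ whenever*
$$
T\ge C\Big(\frac{K^5(L_0+L_1\sigma_0)\sigma_0^2\sigma_1^2\Delta}{\varepsilon^4}+\frac{K^2s_1^2}{\varepsilon^2}\Big).
$$

*Proof.* These choices satisfy (1). Take $\tau=T$ in (8), and use $b_t\ge\sigma_0$ and $\mu\le\sigma_0$:
$$
\frac{A}{4\sqrt\theta\,T}\le\frac{\Delta}{\alpha\sqrt\theta\,T}+\frac{32K^2s_1^2}{\sigma_0T}+35K^2\sigma_0\sqrt\theta .
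$$
The last term equals $35c\,\varepsilon^2/\sigma_0\le\varepsilon^2/(256\sigma_0)$. For $C$ large enough, the first two terms also sum to at most $\varepsilon^2/(256\sigma_0)$. Lemma 3(ii) finishes the proof. ∎

### B.3 Proof for Theorem 2

**Theorem 4 (Theorem 2, restated).** *Suppose Assumptions 1 and 2 hold, $\beta_1\in[0,1)$ and $0<\varepsilon\le\dfrac{c\,L_0\sigma_0}{KQ^2(L_0+L_1\sigma_0)}$. Choose any $\alpha$ in the nonempty interval*
$$
\frac{K\varepsilon}{L_0}\le\alpha\le\frac{c}{Q^2(L_1+L_0/\sigma_0)},\qquad\text{and set}\qquad\sqrt\theta=\frac{c\,\varepsilon^2}{\alpha L_0\sigma_0}.
$$
*Then $\mathbb E\min_{t\le T}\|G_t\|\le\varepsilon$ whenever*
$$
T\ge C\Big(\frac{L_0\sigma_0^2\Delta}{\varepsilon^4}+\frac{K^2s_1^2}{\varepsilon^2}\Big).
$$

*Proof.* We have $\varepsilon\le\sigma_0/\sigma_1^2$ and $K\sigma_0\sqrt\theta\le c\,\varepsilon$. Together with the upper bound on $\alpha$, these give (1) and $\mu\le2\alpha L_0$.

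Let $\tau$ be the largest $t\in\{0,\dots,T\}$ such that $\|G_i\|>\varepsilon/2$ for all $1\le i\le t$. Then $\{t\le\tau\}\in\mathcal F_t$ and $\mathbb E\sum_{t\le\tau}1/b_t\le4A/\varepsilon^2$. The last term of (8) is thus at most $128c^2A\le A/8$, and so
$$
\frac{A}{8\sqrt\theta\,T}\le\frac{L_0\sigma_0\Delta}{c\,\varepsilon^2T}+\frac{32K^2s_1^2}{\sigma_0T}+\frac{6c\,\varepsilon^2}{\sigma_0}\le\frac{\varepsilon^2}{256\sigma_0}
$$
for $C$ large enough. Lemma 3(ii) gives $\mathbb E\sum_{t\le\tau}\|G_t\|\le\varepsilon T/2$. On every path, either $\tau=T$ or $\|G_{\tau+1}\|\le\varepsilon/2$. Hence
$$
\min_{t\le T}\|G_t\|\le\frac\varepsilon2+\frac1T\sum_{t\le\tau}\|G_t\| ,
$$
and taking expectations finishes the proof. ∎

### B.4 The lower-order term

Apply (5) with $x=w_1$ and $x'=w_1-G_1/\ell_1$. This gives $\|G_1\|^2\le2(L_0+L_1\|G_1\|)\Delta$, and hence $\|G_1\|^2\le4L_0\Delta+4L_1^2\Delta^2$. In Theorems 3 and 4, the term $K^2s_1^2/\varepsilon^2$ is therefore dominated by the $\varepsilon^{-4}$ term once
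$$
\varepsilon^2\le\frac{L_0\sigma_0^2\Delta}{K^2\big(\sigma_0^2+4\sigma_1^2(L_0\Delta+L_1^2\Delta^2)\big)} .
$$
All our conditions on $\varepsilon$ hold when it is polynomially small, so Theorems 1 and 2 follow. ∎

**Remark 3 (On the initial conditioner).** For an arbitrary $\nu_0>0$, let $\kappa=\max\{\sqrt{\nu_0}/\sigma_0,\ \sigma_0/\sqrt{\nu_0}\}$. In Lemma 3, truncate at $\sigma_0/\sqrt\theta$ instead of $v_0$. The right side of (7) gains at most $\kappa\sigma_0/\sqrt\theta$, and the pathwise bound on $\sum_t r_t$ gains at most $2\ln\kappa$. Once $\theta T\ge\kappa$, these change only absolute constants. The second term on the right of (8) is multiplied by at most $\kappa$. With $\alpha=K\varepsilon/L_0$ in Theorem 4, the total extra cost is $\mathcal O(\kappa K^2s_1^2/\varepsilon^2)$ iterations. So Theorem 2 holds for every $\nu_0>0$, with $\kappa$ entering only the threshold on $\varepsilon$.
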